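\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{On Parallel Copies as a Substitute for Block Length\\ in Fractional Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network may achieve the rate $r/l$ with linear codes and yet have no $(r,l)$ fractional linear solution. We ask how much rate a short block length can cost, and whether the loss can be recovered by coding over many parallel copies of the network that share only their sources and terminals. Over sufficiently large fields, time sharing among $K$ sources always attains, per copy, a fraction $1/K$ of the min-cut bound. We show that linear codes of a given block length can guarantee no larger fraction. For all $K,m\geq 2$ and $\varepsilon>0$, there is a network with $K$ sources that meets its min-cut bound with a linear code of block length $m$ over every field, while linear codes of smaller block length attain at most a fraction $(1+\varepsilon)/K$ of it per copy, over any field and with any number of copies. If the number of sources is not fixed, the linear rate per copy below block length $m$ can be arbitrarily small even in a multiple-unicast network that has an $(m,m)$ routing solution.
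\end{abstract}

\section{Introduction}
Network coding lets the intermediate nodes of a network combine the symbols that they receive \cite{ahlswede}. With a single source, linear combinations of individual symbols from a large field are enough to reach the min-cut bound \cite{li}. With several sources, the nodes may have to work on blocks of symbols. In an $(r,l)$ fractional linear network code, each message has $r$ symbols and each edge carries $l$ symbols. We call $l$ the block length and $r/l$ the rate. Das and Rai \cite{source} studied networks in which the rate $r/l$ is linearly achievable although no $(r,l)$ solution exists.

One of their tools is the network made of $k$ copies of a given network, glued at the sources and at the terminals. They note that an $(r,l)$ solution for the $k$ copies gives an $(r,kl)$ solution for one copy \cite[Lemma~6]{source}. This paper asks what survives in the opposite direction: \emph{how much of the rate available at a large block length can be obtained from parallel copies at a small one?} The copies can also be read as $k$ successive blocks. The sources and terminals then code across all the blocks. An intermediate node may change its coding matrices from block to block, but it remembers nothing of earlier blocks. This model contains time sharing, end-to-end erasure coding and linear interference alignment.

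If there are $K$ sources, one can give each source a copy of its own. Over a large field this attains $1/K$ of the min-cut bound per copy. Our main result is that this scheme is optimal among linear codes in the worst case. For any $m\geq 2$, there are networks with $K$ sources in which no linear code of block length less than $m$ beats it by more than a factor $1+\varepsilon$, however many copies are used, while one copy with block length $m$ meets the min-cut bound. Thus a single additional symbol per block can multiply the rate by almost $K$. In these networks each message is demanded by many terminals. For multiple-unicast networks we prove an unbounded loss, with a number of sources that grows with the loss.

\subsection{Related Work}
The M-network has a $(2,2)$ linear solution but no scalar one \cite{medard}, and it has no linear solution of any odd dimension \cite{dfz}. Networks that require any prescribed dimension were given in \cite{das}, and the related question for ring alphabets is treated in \cite{cz}. The closest work to ours is \cite{source}, which considers fractional rates. These results exclude codes that work exactly at the capacity. In index coding, an unbounded gap between one-bit messages and long messages is known \cite{alon}, and lexicographic products amplify gaps between classes of codes \cite{bkl}. Those gaps grow with the number of messages, and they do not concern codes whose block length is restricted only at the intermediate nodes.

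Codes with that restriction have been studied from two other directions. The first is interference alignment \cite{cj}. Meng \emph{et al.} \cite{meng} combine scalar codes inside a network with precoding across blocks, and determine when three unicast sessions can each obtain half of their min-cut in this way. Issa \emph{et al.} \cite{issa} consider wireless relays that apply varying linear maps to blocks of length $l$. For the real single-antenna two-hop interference channel, they find that $l=1$ already gives as many degrees of freedom as any $l$. The second direction is the study of line networks with limited processing at the relays \cite{niesen}, where the loss is caused by noise. We know of no earlier determination of the worst-case loss in noiseless networks with $K$ sources.

Three ingredients of our proofs are borrowed. The switch in Section~\ref{sec:key} follows the random hypergraph construction used to separate fractional from integral routing in \cite{andrews}; see \cite{chuzhoy} for such separations in directed graphs. Lemma~\ref{lem:exchange} combines Lindeberg's replacement method with the fact that conditioning on a few random samples makes further samples nearly independent \cite{montanari,rt}. Lemma~\ref{lem:good} uses Odlyzko's bound on the number of binary vectors in a subspace \cite{odlyzko}.

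\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states a key result on multiple-unicast networks (Theorem~\ref{thm:key}) and derives the main result from it (Theorem~\ref{thm:main}). Theorem~\ref{thm:key} is proved in Section~\ref{sec:key}. Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}
A network $\cN$ is a finite directed acyclic graph with edges of unit capacity. Parallel edges are allowed; they can be removed by subdivision. Sources have no incoming edges, terminals have no outgoing edges, and all other nodes are intermediate. The source $s_i$ generates a message $X_i$, and each terminal demands some of the messages. In a multiple-unicast network, the demands pair the sources with the terminals, and each pair is a session. The \emph{min-cut bound} $\mu(\cN)$ is the smallest size of an edge cut between a source and a terminal that demands its message. We assume that it is positive.

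In an $(r,l)$ linear code over a field $\F$, the messages range independently over $\F^r$. Each edge carries a vector in $\F^l$ that is a linear function of the message or of the incoming vectors at its tail. The code is an \emph{$(r,l)$ solution} if every terminal can compute its demands linearly from its incoming vectors. It is a routing solution if symbols are only copied.

The network $\cN^{(k)}$ is obtained from $k$ disjoint copies of $\cN$ by identifying the copies of each source and the copies of each terminal. It is written $\cN_{||}$ in \cite{source}. In an $(r,w)$ code for $\cN^{(k)}$, the $k$ copies of an edge $e$ together carry a vector
\[
Y_e\in\Omega=(\F^w)^k .
\]
If the tail of $e$ is a source, then $Y_e$ is any linear function of its message. Otherwise $Y_e=\sum A_{e'}Y_{e'}$, where $e'$ runs over the edges entering the tail and each $A_{e'}$ is block diagonal, with one $w\times w$ block for each copy. The terminals use arbitrary linear maps. The best rate per copy at block length $w$ is
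\[
C_w(\cN,\F)=\sup\Big\{\frac{r}{kw}\;:\;k\geq1,\ \cN^{(k)}\text{ has an $(r,w)$ solution over }\F\Big\}.
\]
We write $C_w(\cN)$ for the supremum of $C_w(\cN,\F)$ over all finite fields.

Fix such a code. For linear functions $U$ and $C$ of the tuple of all messages, put
\[
h(U\mid C)=\frac{\dim U(\ker C)}{kw},\qquad h(U)=h(U\mid 0),\qquad I(C;U)=h(U)-h(U\mid C).
\]
A tuple of linear functions is regarded as one linear function. These quantities obey the chain rule $h(U,U'\mid C)=h(U\mid C)+h(U'\mid U,C)$, further conditioning cannot increase $h$, and $I$ is symmetric. Also $h(Y_e)\leq1$ and $h(X_i)=r/(kw)$. If $X=(X_1,\dots,X_K)$, then
\begin{equation}\label{eq:indep}
\sum_{i=1}^K I(X_i;U)=h(X)-\sum_{i=1}^K h(X_i\mid U)\leq h(X)-h(X\mid U)=h(U).
\end{equation}

\section{Fractional Linear Solutions of Parallel Copies}\label{sec:main}
We begin with the rate that is always available.

\begin{lemma}\label{lem:share}
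Let $\cN$ have $K$ sources. Then $C_w(\cN,\F)\leq\mu(\cN)$ for every $w$ and $\F$. If $\F$ is a finite field with more elements than $\cN$ has terminals, then $C_w(\cN,\F)\geq\mu(\cN)/K$ for every $w$.
\end{lemma}
\begin{proof}
Write $\mu=\mu(\cN)$. A cut of $\mu$ edges carries $\mu kw$ symbols in $\cN^{(k)}$, which gives the upper bound. By the multicast theorem \cite{li,jaggi}, over such a field a single source can send $\mu$ symbols, with a scalar linear code, to all terminals to which its min-cut is at least $\mu$. Take $k=K$, and apply this code $w$ times in the $i$th copy to send $X_i$. The result is a $(\mu w,w)$ solution of $\cN^{(K)}$.
\end{proof}

The key result provides a network that carries every session cleanly at block length $m$, but buries almost every signal in interference at any smaller block length.

\begin{theorem}\label{thm:key}
For every $m\geq2$ and $\eta>0$ there is a multiple-unicast network $\cG$, with sessions indexed by a finite set $J$, that has the following properties.
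\begin{enumerate}
\item[(a)] Each source has one outgoing edge (its input), each terminal has one incoming edge (its output), and $\cG$ has a $(1,m)$ routing solution.
\item[(b)] Take any field, any $k\geq1$, any $w<m$, and any linear maps of block length $w$ at the intermediate nodes of $\cG^{(k)}$. Let $D_{xz}:\Omega\to\Omega$ be the resulting transfer map from input $z$ to output $x$. Then, for all subspaces $V_z\subseteq\Omega$ $(z\in J)$,
\begin{equation}\label{eq:key}
\frac1{|J|}\sum_{x\in J}\Big(\dim\sum_{z\in J}D_{xz}V_z-\dim\sum_{z\neq x}D_{xz}V_z\Big)\leq\eta kw .
\end{equation}
\end{enumerate}
\end{theorem}
The proof is given in Section~\ref{sec:key}. A first consequence is the following.

\begin{corollary}\label{cor:unicast}
For all $r\geq1$, $l\geq2$ and $\varepsilon>0$, there is a multiple-unicast network $\cN$ that has an $(r,l)$ routing solution and satisfies $C_w(\cN,\F)\leq\varepsilon$ for every $w<l$ and every field $\F$.
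\end{corollary}
\begin{proof}
Take $m=l$, $\eta=\varepsilon/r$ and $\cN=\cG^{(r)}$. Routing one symbol of each message through each copy of $\cG$ gives an $(r,l)$ solution. Now consider an $(r',w)$ solution of $\cN^{(k)}=\cG^{(rk)}$, and let $V_z$ be the image of the encoder of source $z$. Since terminal $x$ decodes its message, the $x$th summand in \eqref{eq:key} is at least $r'$. Hence $r'\leq\eta rkw=\varepsilon kw$.
\end{proof}

\begin{remark}
In this remark we use the notation of \cite{source}. With $(r,l)=(yk,yn)$ and $\varepsilon<k/n$, Corollary~\ref{cor:unicast} implies the statement of \cite[Theorem~7]{source}. The proof given there ends by passing from a $(yk,ykn)$ routing solution of one copy to a $(yk,yn)$ routing solution of $\cN_{||}$, where $m=yk$. For $k\geq2$ the latter does not exist. The edges leaving the copies of $u_i$ have room for exactly the $m^2n$ symbols of $S_i$, so each symbol crosses just one of them. A given copy of $v_{m+1}$ then holds $myn$ symbols that are available nowhere else in its layer. A terminal demands $yn$ of them on average and can receive at most $yn$, so every terminal demands exactly $yn$. Exchanging one demanded source for another shows that all $mn$ sources of $S_i$ have equally many symbols at that node. This number would be $1/k$.
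\end{remark}

We now construct the network $\cN$ of the main theorem. It has sources $s_1,\dots,s_K$, where $K\geq2$. It depends on the network $\cG$ of Theorem~\ref{thm:key} and on positive integers $R$ and $n$. To \emph{form} an edge from given edges means to add a node, join the head of each given edge to it, and give it one outgoing edge that leads to another new node.

For $1\leq i\leq K$ and $0\leq t\leq R$ we define a set $W_{i,t}$ of edges, called \emph{wires}. Each wire has a label in $\{0,1\}^n$. The set $W_{i,0}$ consists of one edge from $s_i$ to a new node for each label. Level $t+1$ is built from level $t$ in three steps.
\begin{enumerate}
\item For each $(y_1,\dots,y_K)\in W_{1,t}\times\dots\times W_{K,t}$, form a \emph{sum edge} $e(y_1,\dots,y_K)$ from $y_1,\dots,y_K$.
\item For each $j$ and each tuple $z=(z_x)_{x\in J}\in W_{j,t}^J$, add a copy of $\cG^{(m)}$. For each $x\in J$, join the head of $z_x$ to source $x$ of this copy, and give terminal $x$ an outgoing \emph{side edge} $c(z,x)$ to a new node. These sources and terminals become intermediate nodes of $\cN$.
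\item Let $\Theta_{i,t}$ be the set of all families $\theta=(z^j,x_j)_{j\neq i}$ with $z^j\in W_{j,t}^J$ and $x_j\in J$. For each $y_i\in W_{i,t}$ and $\theta\in\Theta_{i,t}$, put $y_j=z^j_{x_j}$ for $j\neq i$. Form a wire $(y_i,\theta)$ from $e(y_1,\dots,y_K)$ and the $K-1$ side edges $c(z^j,x_j)$, and give it the label of $y_i$. These wires make up $W_{i,t+1}=W_{i,t}\times\Theta_{i,t}$.
\end{enumerate}
The entries of the tuples $z^j$ are the \emph{partners} of $\theta$. Counted with repetition, there are $p=(K-1)|J|$ of them. This number does not depend on $n$.

Finally, for each $i$ and each $n$-tuple of wires in $W_{i,R}$, add a terminal that demands $X_i$. It receives an edge from the head of each of the $n$ wires, and $d$ edges directly from $s_i$. Here $d$ is the maximum, over all fields, of $n-\rank\Lambda$, where the rows of the matrix $\Lambda$ are the labels of the $n$ wires.

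\begin{lemma}\label{lem:good}
The network $\cN$ has an $(mn,m)$ solution over every field, and $\mu(\cN)=n$. If the $n$ labels of a terminal are independent and uniform, then $\E d=o(n)$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Split $X_i$ into parts $X_{i1},\dots,X_{in}\in\F^m$. We let each wire in $W_{i,t}$ with label $\lambda$ carry $\sum_a\lambda_aX_{ia}$. The source does this for $t=0$. Given level $t$, let each sum edge carry the sum of its $K$ wires. Since $\cG^{(m)}$ has an $(m,m)$ routing solution, $c(z,x)$ can carry the same vector as $z_x$. A wire of level $t+1$ then subtracts its side edges from its sum edge. The wires of a terminal give at least $n-d$ independent combinations of the parts of $X_i$, and its direct edges supply the rest. This solution shows that $\mu(\cN)\geq n$. A terminal whose labels are the unit vectors has only $n$ incoming edges, so $\mu(\cN)=n$.

Over a fixed field, a subspace of dimension at most $n-c$ projects injectively onto some $n-c$ coordinates, so it contains at most $2^{n-c}$ binary vectors. If $\rank\Lambda\leq n-c$, then some $c$ rows lie in the span of the others. This has probability at most $2^n2^{-c^2}$. The rank depends only on the characteristic, and in characteristic greater than $n!$ it equals the rank over $\mathbb{Q}$. With $c=\lceil n^{2/3}\rceil$ we obtain $\E d\leq c+n(n!+1)2^{n-c^2}=o(n)$.
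\end{proof}

From now on fix an $(r,w)$ linear code for $\cN^{(k)}$. Theorem~\ref{thm:key} concerns independent inputs, whereas all wires of $\cN$ depend on the same $K$ messages. The next lemma lets us treat randomly chosen wires as if their signals were independent.

A \emph{probe} on a list of wires $(y_1,\dots,y_q)$, in which repetitions are allowed, is a linear map $\Phi$ defined on $\Omega^q$. Inside $h$ and $I$ it stands for the function $\Phi(Y_{y_1},\dots,Y_{y_q})$ of the messages. An \emph{assignment} $V$ gives a subspace $V_y\subseteq\Omega$ to each wire $y$. The \emph{free image} of the probe is $\Phi(V_{y_1}\times\dots\times V_{y_q})$, and $f_V(\Phi)$ denotes its dimension divided by $kw$. For a random probe $\Phi$, we write $\Phi^N$ for a tuple of $N$ independent samples.

\begin{lemma}\label{lem:exchange}
Let $\Phi$ and $\Psi$ be random probes on a common list of $q$ independent random wires. Suppose that $\E f_V(\Phi)\leq\E f_V(\Psi)+\gamma$ for every fixed assignment $V$. Then, for every $N\geq 1$ and every fixed linear function $C_0$ of the messages,
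\[
\E h(\Phi^N\mid C_0)\leq\E h(\Psi^N\mid C_0)+\gamma N+2q\sqrt N .
\]
\end{lemma}
\begin{proof}
For a linear function $C$ of the messages, define
\[
\Delta(C)=\sum_{a=1}^q h(Y_{y_a}\mid C)-h(Y_{y_1},\dots,Y_{y_q}\mid C).
\]
Take $V_y=Y_y(\ker C)$. The image of $\ker C$ in $V_{y_1}\times\dots\times V_{y_q}$ has codimension $kw\Delta(C)$. Therefore $h(\Phi\mid C)\leq f_V(\Phi)$ and $h(\Psi\mid C)\geq f_V(\Psi)-\Delta(C)$. For fixed $C$ this gives
\begin{equation}\label{eq:onestep}
\E h(\Phi\mid C)-\E h(\Psi\mid C)\leq\gamma+\E\Delta(C).
\end{equation}

Let $Z_\nu$ consist of the signals on $\nu$ further independent samples of the list, and put $u_a(\nu)=\E h(Y_{y_a}\mid C,Z_\nu)\in[0,1]$. The wires $y_1,\dots,y_{a-1}$ are independent of $y_a$ and of the samples in $Z_\nu$, and they are distributed like part of one more sample. So the chain rule gives
\[
\E\Delta(C,Z_\nu)=\sum_{a=1}^q\big(u_a(\nu)-\E h(Y_{y_a}\mid Y_{y_1},\dots,Y_{y_{a-1}},C,Z_\nu)\big)\leq\sum_{a=1}^q\big(u_a(\nu)-u_a(\nu+1)\big).
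\]
Let $Z=Z_\nu$, with $\nu$ uniform in $\{0,\dots,\lceil\sqrt N\rceil-1\}$. Averaging over $\nu$ telescopes the last sum. Thus $\E\Delta(C,Z)\leq q/\sqrt N$ for every fixed $C$, and also $h(Z)\leq q\sqrt N$.

Take $N$ independent samples $(\Phi_b,\Psi_b)$ of the pair, independent of the choice of $Z$, and put
\[
H_b=\E h(\Psi_1,\dots,\Psi_b,\Phi_{b+1},\dots,\Phi_N\mid C_0,Z).
\]
Let $C$ consist of $C_0$ and the $N-1$ probes common to $H_{b-1}$ and $H_b$. By the chain rule, $H_{b-1}-H_b=\E h(\Phi_b\mid C,Z)-\E h(\Psi_b\mid C,Z)$. The $b$th sample is independent of the choice of $(C,Z)$, so \eqref{eq:onestep} bounds this by $\gamma+q/\sqrt N$. Hence $H_0\leq H_N+\gamma N+q\sqrt N$. The lemma follows because $\E h(\Phi^N\mid C_0)\leq H_0+q\sqrt N$ and $H_N\leq\E h(\Psi^N\mid C_0)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all integers $K,m\geq2$ and every $\varepsilon>0$, there is a network $\cN$ with $K$ sources and min-cut bound $n=\mu(\cN)$ such that the following hold over every field.
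\begin{enumerate}
\item[(a)] $\cN$ has an $(mn,m)$ fractional linear solution.
\item[(b)] For all $k\geq1$ and $w<m$, every $(r,w)$ fractional linear solution of $\cN^{(k)}$ satisfies
\[
\frac{r}{kw}\leq(1+\varepsilon)\frac nK .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\sigma=\varepsilon/(4K)$. Choose $R\geq1/\sigma$ and $\eta=\sigma/(Km)$. This fixes $\cG$ and $p$. Choose an integer $g\geq Rp/\sigma$, and let $n$ be a large multiple of $g$. Part (a) is in Lemma~\ref{lem:good}. For part (b), fix an $(r,w)$ solution of $\cN^{(k)}$ with $w<m$, and put $\rho=r/(kw)$. Every $o(n)$ term below is uniform in the field, in $k$ and $w$, and in the code.

The plan is to show that, on average over the levels, $n$ random sum edges reveal almost all of every message. Since $n$ edges have total capacity $n$, this forces $K\rho$ to be at most about $n$.

Fix $i$. A uniformly random wire of $W_{i,R}$ is a tuple $\omega=(\lambda,\theta_0,\dots,\theta_{R-1})$ with independent uniform entries. Its ancestor at level $t$ is $\omega_t=(\lambda,\theta_0,\dots,\theta_{t-1})$. For $t<R$, write $\theta_t=(z^j,x_j)_{j\neq i}$ and $y_j=z^j_{x_j}$, and let $e_t$ be the sum edge from which $\omega_{t+1}$ is formed. The code gives linear maps, depending on $\omega_{t+1}$, such that
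\[
Y_{e_t}=A_iY_{\omega_t}+\sum_{j\neq i}A_jY_{y_j},\qquad
Y_{\omega_{t+1}}=BY_{e_t}+\sum_{j\neq i}B_jY_{c(z^j,x_j)} .
\]
Define $\Pi_R=\mathrm{id}$ and $\Pi_t=\Pi_{t+1}BA_i$. Thus $\Pi_t$ is the transfer map from $\omega_t$ to $\omega$ along the line of ancestors. Put
\[
P_t=\Pi_tY_{\omega_t},\qquad Q_t=\Pi_{t+1}BY_{e_t}.
\]
We write $P_t^n$, $Q_t^n$ and $Y_{e_t}^n$ for the tuples obtained from $n$ independent samples of $\omega$.

\begin{claim}\label{cl:decode}
For $0\leq t<R$, we have $\E I(X_i;P_t^n)\geq\rho-\sigma n-o(n)$.
\end{claim}
\begin{proof}
Define a random \emph{group} of $g$ wires of $W_{i,R}$ as follows. Their ancestors at level $t$ are independent and uniform, and they all use one uniformly chosen continuation $(\theta_t,\dots,\theta_{R-1})$. Let $\Phi$ be the tuple of the $g$ values of $P_t$. Define $\Psi$ from the same ancestors, but with $g$ independent continuations.

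Both are probes on the list of the $g$ ancestors. The free image of each is a product of $g$ spaces, and each factor is distributed as $\Pi_tV_{\omega_t}$. So $\E f_V(\Phi)=\E f_V(\Psi)$ for every $V$. Apply Lemma~\ref{lem:exchange} in both directions with $\gamma=0$ and $N=n/g$, taking $C_0=0$ and $C_0=X_i$. As $\Psi^{n/g}$ has the distribution of $P_t^n$, we get
\[
\E I(X_i;P_t^n)\geq\E I(X_i;\Phi^{n/g})-4\sqrt{gn}.
\]

The difference $P_{u+1}-P_u$ is a linear function of the signals on the partners of $\theta_u$, and $P_R=Y_\omega$. Hence the signals on all the wires of a group are determined by $\Phi$ and by the signals on at most $Rp$ partners. The $n$ wires of $n/g$ independent groups feed a terminal that decodes $X_i$ with the help of $d$ direct edges. Therefore $h(X_i\mid\Phi^{n/g})\leq Rpn/g+d\leq\sigma n+d$. The labels of these wires are independent and uniform, so $\E d=o(n)$ by Lemma~\ref{lem:good}. Since $h(X_i)=\rho$, the claim follows.
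\end{proof}

\begin{claim}\label{cl:sandwich}
For $0\leq t<R$, we have
\[
\E h(P_t^n)\leq\E h(Q_t^n)+o(n)\quad\text{and}\quad
\E h(Q_t^n\mid X_i)\leq\E h(P_{t+1}^n\mid X_i)+\sigma n+o(n).
\]
\end{claim}
\begin{proof}
In $\cN^{(k)}$, the part built from $z^j$ in step 2 contains $km$ copies of $\cG$. It follows that
\[
Y_{c(z^j,x)}=\sum_{x'\in J}T^j_{xx'}Y_{z^j_{x'}},\qquad T^j_{xx'}=\beta_xD_{xx'}\alpha_{x'},
\]
where the $D_{xx'}$ are transfer maps of $\cG^{(km)}$, and $\alpha_{x'}:\Omega\to\Omega^m$ and $\beta_x:\Omega^m\to\Omega$ are linear. This family of maps depends only on $z^j$. Fix an assignment $V$ and put
\[
U_j^-=\sum_{x\neq x_j}T^j_{x_jx}V_{z^j_x},\qquad U_j^+=U_j^-+T^j_{x_jx_j}V_{y_j}.
\]
Apply Theorem~\ref{thm:key} with $km$ copies to the subspaces $\alpha_xV_{z^j_x}$. The map $\beta_{x_j}$ cannot increase the codimension of one subspace in another, and $x_j$ is uniform given $z^j$. Hence
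\begin{equation}\label{eq:side}
\E\dim(U_j^+/U_j^-)\leq\eta mkw .
\end{equation}

Regard $P_t$, $Q_t$ and $P_{t+1}$ as probes on the list consisting of $\omega_t$ and the $p$ partners of $\theta_t$. These are $p+1$ independent random wires. The three free images are, in order,
\begin{gather*}
\Pi_tV_{\omega_t},\qquad\qquad
\Pi_tV_{\omega_t}+\sum_{j\neq i}\Pi_{t+1}BA_jV_{y_j},\\
\Pi_tV_{\omega_t}+\sum_{j\neq i}\Pi_{t+1}\big((BA_j+B_jT^j_{x_jx_j})V_{y_j}+B_jU_j^-\big).
\end{gather*}
The first is contained in the second. In the third, replace every $U_j^-$ by $U_j^+$. This raises the dimension by at most $\sum_j\dim(U_j^+/U_j^-)$, and the resulting space contains the second. By \eqref{eq:side},
\[
\E f_V(P_t)\leq\E f_V(Q_t)\leq\E f_V(P_{t+1})+(K-1)m\eta\leq\E f_V(P_{t+1})+\sigma .
\]
Lemma~\ref{lem:exchange} now gives both inequalities, with error $2(p+1)\sqrt n$.
\end{proof}

Put $\varphi_t=\E h(P_t^n\mid X_i)$, which lies in $[0,n]$. For each choice of the samples, $Q_t^n$ is a linear function of $Y_{e_t}^n$. The two claims therefore give
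\begin{align*}
\E I(X_i;Y_{e_t}^n)&\geq\E h(Q_t^n)-\E h(Q_t^n\mid X_i)\\
&\geq\E I(X_i;P_t^n)+\varphi_t-\varphi_{t+1}-\sigma n-o(n)\\
&\geq\rho+\varphi_t-\varphi_{t+1}-2\sigma n-o(n).
\end{align*}
Average over $t=0,\dots,R-1$. The terms $\varphi_t$ telescope and contribute at least $-n/R\geq-\sigma n$. For large $n$ we obtain
\begin{equation}\label{eq:avg}
\frac1R\sum_{t=0}^{R-1}\E I(X_i;Y_{e_t}^n)\geq\rho-4\sigma n .
\end{equation}
The edge $e_t$ is uniform among all the sum edges formed from level $t$. In particular, its distribution does not depend on $i$. So \eqref{eq:indep} gives $\sum_i\E I(X_i;Y_{e_t}^n)\leq n$ for each $t$. Summing \eqref{eq:avg} over $i$ yields $K(\rho-4\sigma n)\leq n$, that is, $\rho\leq(1+\varepsilon)n/K$.
\end{proof}

Lemma~\ref{lem:share} and Theorem~\ref{thm:main} together determine the worst case exactly.

\begin{corollary}
For all $K\geq2$ and $1\leq w<m$, the supremum of $C_m(\cN)/C_w(\cN)$ over networks with $K$ sources is $K$.
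\end{corollary}

\section{Proof of Theorem~\ref{thm:key}}\label{sec:key}
We may assume that $\eta<1$. Put $\delta=\eta/(2m)$. We first build a switch in which every set containing a fraction $\delta$ of the sessions includes $m$ sessions with a common bottleneck edge. We then arrange many stages of switches. If much signal were decodable, these bottlenecks would keep enlarging the interference, and we show that there is no room for this.

Let $F_1,\dots,F_E$ be a list of $m$-element subsets of $[M]=\{1,\dots,M\}$. The associated \emph{switch} has one edge $e_a$, called a junction, for each $F_a$. For each $v\in[M]$ it has a path called lane $v$. This path starts with an input edge, passes through the junctions $e_a$ with $v\in F_a$ in increasing order of $a$, and ends with an output edge. Consecutive edges of this sequence are joined by edges that belong to lane $v$ alone. Different lanes meet only in the junctions and their endpoints. The switch is acyclic, and every edge lies on at most $m$ lanes.

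\begin{claim}\label{cl:switch}
There is a switch $\cH$ in which every set of at least $\delta M$ lanes contains some $F_a$ with the following property: every path from an input in $F_a$ to an output in $F_a$ uses $e_a$.
\end{claim}
\begin{proof}
Put $\pi=(\delta/2)^m$, $D=\lceil8/\pi\rceil$ and $E=DM$, where $M\geq2m/\delta$. Choose the sets $F_a$ independently and uniformly. A fixed set of at least $\delta M$ lanes contains each $F_a$ with probability at least $\pi$. By the Chernoff bound, it contains fewer than $\pi E/2$ of them with probability at most $\exp(-\pi E/8)\leq \exp(-M)$. There are at most $2^M$ such sets. So, with probability tending to $1$ as $M\to\infty$, each of them contains $F_a$ for at least $\pi E/2\geq4M$ indices $a$.

Call $a$ \emph{bypassed} if, for some $j\geq1$, there are indices $a_1<\dots<a_j$ different from $a$ and lanes $v_0,\dots,v_j$ such that $v_0,v_j\in F_a$ and, for each $b$, the lanes $v_{b-1}$ and $v_b$ are distinct members of $F_{a_b}$. Conditioning on $F_a$ and taking a union bound shows that this has probability at most
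\[
\sum_{j\geq1}m^2M^{j-1}\frac{E^j}{j!}\Big(\frac mM\Big)^{2j}\leq\frac{m^2\exp(Dm^2)}{M}.
\]
The expected number of bypassed indices is thus bounded independently of $M$. For large $M$, some list has the property of the previous paragraph and has fewer than $M$ bypassed indices. Delete these indices, and let $\cH$ be the switch of the remaining list.

Every set of at least $\delta M$ lanes still contains some remaining $F_a$. Consider a path from an input in $F_a$ to an output in $F_a$. If it never changes lane, it uses $e_a$. If it changes lane and avoids $e_a$, then the junctions at which it changes lane show that $a$ was bypassed, a contradiction.
\end{proof}

By Ramsey's theorem, there is an $L$ such that every colouring of the pairs from $\{0,\dots,L\}$ with at most $(1+1/\delta)^2$ colours has a monochromatic triangle. Let $J=[M]^L$. A \emph{line in direction $t$} is a set of $M$ words of $J$ that differ only in coordinate $t$.

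The network $\cG$ has an edge $(x,t)$ for each $x\in J$ and $0\leq t\leq L$. The edge $(x,0)$ leaves source $x$, and $(x,L)$ enters terminal $x$. For each $t\geq1$ and each line in direction $t$, there is a copy of $\cH$ whose lanes are the words $x$ of the line, with inputs $(x,t-1)$ and outputs $(x,t)$. Sending one symbol of each session along its lanes is a $(1,m)$ routing solution. This proves part (a).

For part (b), fix the field, $k$, $w<m$, the intermediate maps and the subspaces $V_z$. If $x$ and $x'$ lie on a line in direction $t$, let $A^t_{xx'}$ be the transfer map from $(x',t-1)$ to $(x,t)$. It is block diagonal. For $s\leq t$ put
\[
\Gamma_x(s,t)=A^t_{xx}A^{t-1}_{xx}\cdots A^{s+1}_{xx},\qquad\Gamma_x(t,t)=\mathrm{id}.
\]
Let $D^t_{xz}$ be the transfer map from $(z,0)$ to $(x,t)$. The total signal space and the interference space on $(x,t)$ are
\[
U_x^+(t)=\sum_{z\in J}D^t_{xz}V_z,\qquad U_x^-(t)=\sum_{z\neq x}D^t_{xz}V_z .
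\]
The edge $(z,0)$ reaches $(x',t-1)$ only if $z$ and $x'$ agree in coordinates $t,\dots,L$. So each source reaches at most one input of any switch. It follows that $D^t_{xx}=\Gamma_x(0,t)$ and
\begin{equation}\label{eq:rec}
U_x^\pm(t)=A^t_{xx}U_x^\pm(t-1)+\sum_{x'\neq x}A^t_{xx'}U_{x'}^+(t-1),
\end{equation}
where $x'$ runs over the line through $x$ in direction $t$.

For $s\leq t$, define $U_x^\pm(s,t)=\Gamma_x(s,t)U_x^\pm(s)$. By \eqref{eq:rec}, $U_x^\pm(s,t)\subseteq U_x^\pm(t)$. Let $\kappa_x=\dim U_x^+(L)-\dim U_x^-(L)$, and let $\kappa$ be the average of $\kappa_x$ over $J$. We have to show that $\kappa\leq\eta kw$.

The quotient $U_x^+(L)/U_x^-(L)$ is spanned by the image of $\Gamma_x(0,L)V_x$, and $U_x^+(s,t)$ contains $\Gamma_x(0,t)V_x$. Hence $\Gamma_x(t,L)$ induces a surjection from $U_x^+(s,t)/U_x^-(s,t)$ onto this quotient. Therefore
\begin{equation}\label{eq:dp}
\dim U_x^+(s,t)-\dim U_x^-(s,t)\geq\kappa_x .
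\end{equation}

We use two averages, both of which lie in $[0,1]$:
\[
a(s,t)=\frac1{kw|J|}\sum_{x\in J}\rank\Gamma_x(s,t),\qquad b(s,t)=\frac1{kw|J|}\sum_{x\in J}\dim U_x^-(s,t).
\]

\begin{claim}\label{cl:ramsey}
There are $s\leq t<u$ in $\{0,\dots,L\}$ such that $a(s,t)-a(s,u)<\delta$ and $b(t+1,u)-b(s,t)<\delta$.
\end{claim}
\begin{proof}
Give the pair $i<j$ the colour $(\lfloor a(i+1,j)/\delta\rfloor,\lfloor b(i+1,j)/\delta\rfloor)$. Take a monochromatic triangle $i<t<u$ and put $s=i+1$.
\end{proof}

Fix these $s,t,u$, and abbreviate $A^{t+1}_{xx'}$ to $A_{xx'}$. To work in one copy at a time, we define the \emph{leading spaces} of a subspace $U\subseteq\Omega=(\F^w)^k$ by
\[
U[\tau]=\{v_\tau\;:\;v\in U,\ v_1=\dots=v_{\tau-1}=0\}\subseteq\F^w,\qquad1\leq\tau\leq k .
\]
They increase with $U$. If $A$ is block diagonal with blocks $A_\tau$, then
\begin{equation}\label{eq:lead}
\dim U=\sum_{\tau=1}^k\dim U[\tau],\qquad A_\tau\big(U[\tau]\big)\subseteq(AU)[\tau]\subseteq\im A_\tau .
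\end{equation}

Call the pair $(x,\tau)$ \emph{active} if $U_x^+(s,t)[\tau]\neq U_x^-(s,t)[\tau]$. For each active pair, choose a vector $v_{x,\tau}$ in the first space but not in the second. Call an active pair \emph{masked} if $(A_{xx})_\tau v_{x,\tau}$ lies in the span of the vectors $(A_{xx'})_\tau v_{x',\tau}$, where $x'\neq x$ runs over the words on the line through $x$ in direction $t+1$ for which $(x',\tau)$ is active. Let $\chi_x$ be the number of $\tau$ for which $(x,\tau)$ is masked, and let $\chi$ be the average of $\chi_x$ over $J$.

\begin{claim}\label{cl:many}
$\chi\geq\kappa/w-\delta k$.
\end{claim}
\begin{proof}
By \eqref{eq:dp} and \eqref{eq:lead}, the pair $(x,\tau)$ is active for at least $\kappa_x/w$ values of $\tau$. It is therefore enough to show that, for each $\tau$, each line in direction $t+1$ has fewer than $\delta M$ words $x$ with $(x,\tau)$ active and not masked.

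Suppose otherwise. By Claim~\ref{cl:switch}, these words include a set $F$ of size $m$ such that all paths from its inputs to its outputs use one junction. In copy $\tau$ we then have $(A_{xx'})_\tau=\beta_x\alpha_{x'}$ for all $x,x'\in F$, where $\alpha_{x'}$ is the transfer map into the junction and $\beta_x$ is the transfer map out of it. The $m$ vectors $\alpha_xv_{x,\tau}$ lie in $\F^w$ and $w<m$. So for some $x\in F$, the vector $\alpha_xv_{x,\tau}$ is in the span of the other $m-1$. Applying $\beta_x$ shows that $(x,\tau)$ is masked, a contradiction.
\end{proof}

\begin{claim}\label{cl:few}
$\chi<2\delta kw$.
\end{claim}
\begin{proof}
Fix $x$. By \eqref{eq:rec},
\begin{equation}\label{eq:contain}
U_x^-(t+1,u)\supseteq\Gamma_x(t,u)U_x^-(s,t)+\sum_{x'\neq x}\Gamma_x(t+1,u)A_{xx'}U_{x'}^+(s,t).
\end{equation}
Put $T_\tau=U_x^-(s,t)[\tau]+\F v_{x,\tau}$ if $(x,\tau)$ is masked, and $T_\tau=U_x^-(s,t)[\tau]$ otherwise. Then $\sum_\tau\dim T_\tau=\dim U_x^-(s,t)+\chi_x$.

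By \eqref{eq:lead} and \eqref{eq:contain}, the leading space $U_x^-(t+1,u)[\tau]$ contains the image of $U_x^-(s,t)[\tau]$ under $\Gamma_x(t,u)_\tau$. It also contains $\Gamma_x(t+1,u)_\tau(A_{xx'})_\tau v_{x',\tau}$ for every $x'\neq x$ on the line with $(x',\tau)$ active. If $(x,\tau)$ is masked, the span of these vectors contains $\Gamma_x(t,u)_\tau v_{x,\tau}$. In both cases,
\[
U_x^-(t+1,u)[\tau]\supseteq\Gamma_x(t,u)_\tau T_\tau .
\]
By \eqref{eq:lead} again, $T_\tau$ lies in $\im\Gamma_x(s,t)_\tau$. The restriction of $\Gamma_x(t,u)_\tau$ to this image has a kernel of dimension $\rank\Gamma_x(s,t)_\tau-\rank\Gamma_x(s,u)_\tau$. Summing dimensions over $\tau$ gives
\[
\dim U_x^-(t+1,u)\geq\dim U_x^-(s,t)+\chi_x-\big(\rank\Gamma_x(s,t)-\rank\Gamma_x(s,u)\big).
\]
Averaging over $x$ and using Claim~\ref{cl:ramsey}, we obtain
\[
\frac{\chi}{kw}\leq b(t+1,u)-b(s,t)+a(s,t)-a(s,u)<2\delta .\qedhere
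\]
\end{proof}

Claims~\ref{cl:many} and~\ref{cl:few} give $\kappa<(1+2w)\delta kw<2m\delta kw=\eta kw$. The network $\cG$ was chosen from $m$ and $\eta$ alone, so this proves Theorem~\ref{thm:key}.\qed

\section{Conclusion}\label{sec:concl}
For linear codes, parallel copies of a network cannot in general replace block length. With $K$ sources and a sufficiently large field, the fraction of the min-cut bound that can be guaranteed per copy at any given block length is exactly $1/K$. This remains so for networks that meet the bound when the block is one symbol longer.

Three questions are left open. Our upper bounds assume linear maps at the sources and terminals, and we do not know whether they hold when only the intermediate nodes are linear. For multiple-unicast networks we have shown that the loss is unbounded, but have not determined how it grows with $K$. Finally, our networks are very large, and it would be interesting to know the largest loss in a network with a given number of edges.

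\end{document}
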